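# Moving Observers for Exact Inference and Prediction of Networked Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins, Nowzari and Pappas showed that a fixed set of observed nodes keeps the posterior of a discrete-time SIS epidemic in product form, for all spreading parameters, exactly when it is a vertex cover of the moralized graph. Such a set may need all nodes but one. We ask how many observations are needed in the worst case when the observed nodes may change over time.

We characterize the schedules that preserve product form. On every strongly connected graph with $n\ge2$ nodes, generic time-varying parameters and a fully infected start, the optimum is $n/2$ observations per step on average, even if each step's nodes are chosen from earlier results. On undirected graphs without isolated nodes, also adapting within a step can lower this to $5n/12$, and no further.

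We then require only exact inference in polynomial time, with a schedule that does not read the parameters. Unless P = NP, the least fraction of nodes observed per step that suffices on all graphs is $1/3$, or $1/2$ if one-step prediction is also required. For maximum degree $\Delta\ge3$ it is $\Theta(\min\{1,\log\Delta/\log\log n\})$, assuming the Exponential Time Hypothesis.

## I. Introduction

Feedback control of a stochastic epidemic requires an estimate of who is infected. The exact posterior is a distribution on $2^n$ states, and much of the control literature works with mean field models instead [2]. The underlying obstacle is familiar from dynamic Bayesian networks, where hidden variables that start out independent soon become entangled [3].

Watkins, Nowzari and Pappas [1] remove this obstacle by choosing what to observe. If the observed nodes cover the moralized spreading graph, the hidden nodes stay conditionally independent. Inference and prediction are then explicit, and the decay constraint of a one-step controller can be made convex. The price is high. A smallest cover is NP-hard to find, and on a $d$-regular graph every cover contains at least a fraction $d/(d+1)$ of the nodes. However, [1] assumes that the same nodes are observed forever. We ask how much of the price is due to that assumption.

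Changing the observed nodes is not a new idea. Harrington and Hero [4], Ou et al. [5] and Pezzutto et al. [6] choose nodes to test adaptively, using approximate beliefs. The sequel [7] to [1] samples the whole state periodically and bounds the dynamics between samples. We know of no work that determines how few observations keep the posterior exactly factorized, or exactly computable.

Several of our tools are standard. Theorem 1 follows the pattern of the moralization criterion [8] and uses Meek's polynomial argument for generic parameters [9]. Exact reliability and infection probabilities are known to be hard to compute [10], [11], and graph minors have been used to transfer hardness of inference in [12]. Here the lower bounds must hold against every schedule within a given budget.

**Statement of Contributions.** All lower bounds concern worst-case histories from a fully infected start. Items (i)–(iii) concern product form under generic time-varying parameters.

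(i) We characterize the schedules that preserve product form. The optimal average is $n/2$ observations per step on every strongly connected graph with $n\ge2$ (Theorems 1 and 2).

(ii) On 2-connected undirected graphs, the least peak number of observations exceeds $n/2$ by the vertex bisection width, up to a constant factor (Theorem 3).

(iii) On undirected graphs without isolated nodes, adapting within a step saves at most one sixth of the observations, and this is attained. It saves nothing if the graph has a perfect matching (Theorem 4).

(iv) For schedules that do not read the parameters, we determine the observation density needed for exact polynomial-time inference, under standard complexity assumptions (Theorems 5 and 6).

### A. Notation

The spreading graph $G=(V,E)$ is directed and has $n$ nodes. We call it undirected if $E$ is symmetric, although the two directions of an edge still have separate rates. For $K\subseteq V$, the set $N[K]$ consists of $K$ and its out-neighbors, and $\partial K=N[K]\setminus K$. Distinct nodes $u,v$ are adjacent in the moralized graph $\operatorname{mor}(G)$ when $N[u]\cap N[v]\ne\emptyset$. The fully infected state is $\mathbf 1$. Logarithms are to base two.

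## II. Modeling and Problem Statement

We use the Susceptible-Infected-Susceptible (SIS) process of [1]. The variable $X_i(t)$ is $1$ if node $i$ is infected and $0$ if it is healthy. Given $X(t)=x$, the nodes update independently, and node $i$ is infected at time $t+1$ with probability

$$
f_{i,t}(x)=x_i\,(1-\delta_i(t))+(1-x_i)\Big(1-\prod_{j:(j,i)\in E}\big(1-\beta_{ji}(t)x_j\big)\Big). \tag{1}
$$

The parameters $\delta_i(t),\beta_{ji}(t)$ lie in $[0,1]$. They are *generic* if they lie in $(0,1)$ and are algebraically independent over $\mathbb Q$. Almost every parameter sequence is generic.

The initial state is known. At each time $t\ge1$ the states of the nodes in a set $O_t$ are observed. The hidden set is $U_t=V\setminus O_t$, with $U_0=\emptyset$. The history $\mathcal H_t$ records the observations through time $t$, and

$$\hat x_i(s|t)=\Pr(X_i(s)=1\mid\mathcal H_t).$$

We consider three kinds of deterministic schedule.

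- An *open-loop* schedule fixes the sets $O_t$ in advance.
- A *feedback* schedule chooses $O_t$ as a function of $\mathcal H_{t-1}$.
- A *sequential* schedule tests nodes one at a time within each step, and sees each result before deciding whether and where to test next.

A schedule is *factorizing* if the variables $X_i(t)$ are mutually independent given $\mathcal H_t$, for every $t$ and every history of positive probability. Section III finds how many observations a factorizing schedule needs, even when it knows the whole parameter sequence. Section IV replaces independence by exact computability.

## III. Scheduling Observations of the SIS Process

### A. Characterizing Factorizing Schedules

The vertex cover condition becomes a condition on consecutive hidden sets.

**Definition 1 (Admissible Pair).** The *clusters* of $U\subseteq V$ are the connected components of the subgraph of $\operatorname{mor}(G)$ induced by $U$. The pair $(U,U')$ is *admissible* if $|N[K]\cap U'|\le1$ for every cluster $K$ of $U$.

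The sets $N[K]$ of distinct clusters are disjoint. The *guarded history* of a feedback schedule is the one in which an observed node is healthy exactly when it has an in-neighbor that is hidden at the same time.

**Theorem 1 (Independence under Moving Observers).** *Consider a feedback schedule.*

*(a) If all pairs $(U_t,U_{t+1})$ along a history are admissible, the posterior has product form along that history, for any parameters that make the history possible.*

*(b) Let $X(0)=\mathbf 1$ and let the parameters be generic. Then the guarded history has positive probability up to every time. If the schedule is factorizing, all pairs along this history are admissible.*

In particular, an open-loop schedule is factorizing for all parameters and initial states if and only if all its pairs are admissible. The pair $(U,U)$ is admissible exactly when every cluster is a single node, which is the vertex cover condition of [1].

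*Proof.* (a) Suppose the posterior at time $t$ is a product. The update of a node in $N[K]$ involves no hidden state outside $K$. The update of a node outside every $N[K]$ involves no hidden state at all. Given $\mathcal H_t$, the vector $X(t+1)$ therefore splits into independent blocks, namely the sets $N[K]$ and the remaining single nodes. Conditioning on some coordinates preserves independence between blocks, and leaves at most one unknown coordinate in each block.

(b) Let $x^*(t)$ be the state whose healthy nodes are exactly $\partial U_t$. It agrees with the guarded history, and $x^*(0)=\mathbf 1$. In $x^*(t)$ every node is infected or has an infected in-neighbor. This has two consequences:

- With parameters in $(0,1)$, every state can follow $x^*(t)$. This proves the first assertion.
- With suitable parameters in $[0,1]$, the next state can be given any prescribed product law.

Suppose that $a\ne b$ lie in $N[K]\cap U_{t+1}$ for a cluster $K$ of $U_t$. Form a bipartite graph on $U_t$ and a separate copy of $V$, joining each $u\in U_t$ to the members of $N[u]$. The copies of $a$ and $b$ are connected. Take a shortest path between them,

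$$a=i_0,\ u_1,\ i_1,\ \dots,\ u_m,\ i_m=b .$$

Let $M$ be the $2\times2$ matrix whose $(\xi,\eta)$ entry is the probability of the following event. The history through time $t$ is the guarded one. At time $t+1$, node $a$ has state $\xi$, node $b$ has state $\eta$, the nodes $i_1,\dots,i_{m-1}$ are infected, and all other nodes are healthy.

If the schedule is factorizing, then $\det M=0$. With the observed sets held fixed, $\det M$ is an integer polynomial in the parameters. By genericity, it suffices to find one point where this polynomial is nonzero.

Choose parameters so that $X(\tau)=x^*(\tau)$ surely for $\tau<t$. At time $t$, let the observed nodes agree with $x^*(t)$, let $u_1,\dots,u_m$ be independent fair bits, and let the other hidden nodes be healthy. Since the path is shortest, each $i_l$ either is the same node of $G$ as one of its neighbors on the path, or is surely healthy at time $t$.

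In the next step, put $\delta=0$ at $i_0,\dots,i_m$ and $\delta=1$ elsewhere. Put $\beta=1$ on the edges of $G$ used by the path and $\beta=0$ elsewhere. Each $i_l$ then takes the logical OR of its neighbors on the path, and all other nodes become healthy. Hence

$$M=2^{-m}\begin{pmatrix}0&1\\1&1\end{pmatrix}^{m-1},$$

which is nonsingular. ∎

### B. The Average Number of Observations

For strongly connected graphs, the optimum does not depend on the topology.

**Theorem 2 (Half the Nodes).** *On any graph, observing every node at even times and none at odd times is factorizing. This uses $n\lfloor T/2\rfloor$ observations in $T$ steps.*

*Conversely, let $G$ be strongly connected with $n\ge2$, let $X(0)=\mathbf 1$, and let the parameters be generic. Every factorizing feedback schedule makes at least $n(T-1)/2$ observations in the first $T$ steps of its guarded history.*

*Proof.* The pairs $(\emptyset,V)$ and $(V,\emptyset)$ are admissible, which proves the first claim.

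If $(U,U')$ is admissible, then $U'$ contains at most one node of each $N[K]$. There are $n-|U|-\sum_K|\partial K|$ nodes outside these sets. Thus

$$
|U|+|U'|\le n-\sum_{K}\big(|\partial K|-1\big), \tag{2}
$$

where the sum is over the clusters of $U$. In a strongly connected graph, $\partial K$ is empty only if $K=V$. So $|U|+|U'|\le n$ unless $U=V$.

Let $S_T=\sum_{t=1}^T|U_t|$ along the guarded history. We show by induction that $S_T\le n(T+1)/2$. This holds for $T\le2$, because $S_1\le n$ and $S_2\le n+1\le 3n/2$.

Let $T\ge3$. If $U_{T-1}\ne V$, then $S_T\le S_{T-2}+n$. If $U_{T-1}=V$, then $|U_T|\le1$. Also $U_{T-2}=\emptyset$, since every set $N[K]$ has at least two nodes. Therefore

$$S_T\le S_{T-3}+n+1\le S_{T-3}+3n/2 .$$

In both cases the bound follows. The number of observations is $nT-S_T\ge n(T-1)/2$. ∎

**Remark 1 (Other Directed Graphs).** Suppose $G$ has $\sigma$ strongly connected components with no outgoing edge. Each cluster with $\partial K=\emptyset$ contains one of them. By (2), the optimal average lies between $(n-\sigma)/2$ and $n/2$. •

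**Remark 2 (Inference, Prediction and Control).** Under the alternating schedule, $\hat x_i(t|t)=f_{i,t-1}(X(t-1))$ at odd times. For any product posterior with marginals $p$, multilinearity of (1) gives $\hat x_i(t+1|t)=f_{i,t}(p)$.

Substitute $\gamma_{ji}=(1-\beta_{ji})^w$ as in [1], with $w$ larger than the maximum in-degree. The product in (1) becomes $\prod_j(1-p_j+p_j\gamma_{ji}^{1/w})$, a convex combination of concave monomials. The constraint $\sum_i\hat x_i(t+1|t)\le r\sum_i\hat x_i(t|t)$ is therefore convex, and it gives geometric decay in expectation. So the controller of [1] runs on any graph with $n/2$ observations per step on average, and no vertex cover has to be computed. •

### C. The Peak Number of Observations

The alternating schedule observes everyone at once. If the number of observers in each step is limited, topology matters again. Let $s(G)$ be the least size of a set whose complement splits into two equal parts, possibly empty, with no edge between them.

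**Theorem 3 (Peak Load).** *Let $G$ be undirected and $\kappa$-vertex-connected with $\kappa\ge2$. Let $X(0)=\mathbf 1$ and let the parameters be generic. The least $P$ for which some factorizing feedback schedule always has $|O_t|\le P$ satisfies*

$$\frac n2+\frac{\kappa-1}{\kappa+1}\cdot\frac{s(G)}2\ \le\ P\ \le\ \frac n2+\frac{s(G)}2 .$$

*Proof.* Hiding the two parts in turn gives admissible pairs, which proves the upper bound.

For the lower bound, put $h=n-P$. We may assume $h\ge1$. Admissibility passes to subsets, so Theorem 1 gives an admissible pair with $|U|=|U'|=h$. Let $U$ have $c$ clusters.

Every cluster $K$ has $|\partial K|\ge\kappa$. Indeed, if $N[K]\ne V$, then $\partial K$ disconnects $G$. If $N[K]=V$, then $h=1$ and $|\partial K|=n-1\ge\kappa$. Hence (2) gives $(\kappa-1)c\le n-2h$.

The set $U'\setminus N[U]$ has at least $h-c$ nodes. It is disjoint from $U$ and has no edge to $U$. Therefore

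$$s(G)\le n-2h+2c\le\frac{\kappa+1}{\kappa-1}(n-2h)=\frac{\kappa+1}{\kappa-1}(2P-n).\qquad∎$$

### D. Sequential Testing

A node that is seen to stay healthy does not correlate its in-neighbors. A sequential schedule can exploit this by testing the contacts of a node only after seeing it become infected. The next result gives the largest possible gain.

**Theorem 4 (Limits of Sequential Testing).** *Let $G$ be undirected, with no isolated nodes and with a maximum matching of $\nu$ edges. Let $X(0)=\mathbf 1$ and let the parameters be generic. For every $T$, every factorizing sequential schedule has a history of positive probability on which it makes at least*

$$\Big(\frac n2-\frac14\min\Big\{n-2\nu,\ \frac n3\Big\}\Big)(T-1)\ \ge\ \frac{5n}{12}(T-1)$$

*tests in $T$ steps. The rate on the left is attained on every disjoint union of edges and three-node paths.*

We prove this by splitting $G$ into stars and answering the tests in each star separately.

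**Reduction to stars.** Take a maximum matching and attach each unmatched node to a neighbor, which is necessarily matched. No matched edge receives attachments at both ends, since that would give an augmenting path. This partitions $V$ into stars. At most $\min\{n-2\nu,n/3\}$ of them have two or more leaves.

Our answers will be possible for each isolated star when its parameters lie in $(0,1)$. They are then possible in $G$. Product form after a history $\mathcal H_t$ is expressed by the polynomial identities

$$\Pr(\mathcal H_t,X(t)=x)\Pr(\mathcal H_t)^{n-1}=\prod_i\Pr(\mathcal H_t,X_i(t)=x_i).$$

They hold at a generic point, so they hold identically. Set the rates of all edges outside the stars to zero. It follows that each isolated star has a product posterior, for all parameters that make its history possible.

It now suffices to force $T-1$ tests on a single edge, and $\lambda(T-1)$ tests on a star with $k\ge2$ leaves, where

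$$\lambda=\frac{k+1}2-\frac14,\qquad\text{so that}\qquad 2\lambda=k+\frac12 .$$

Call a node *uncertain* if both its states are possible given the history, with parameters in $(0,1)$. Otherwise call it *known*. A *noisy copy* of a bit is its image under a nonsingular binary channel with independent noise. Two noisy copies of one uncertain bit are dependent. So are noisy copies of two bits whose joint law is a nonsingular matrix.

**A single edge.** In each step, answer "healthy" to the first test and "infected" to the second. After every step some node may be infected, so all outcomes remain possible in the next step.

After a step with at most one test, one node $u$ is uncertain and the other node $v$ is not known infected. In the next step take $\beta_{vu}=0$ and the other parameters $1/2$. Both new states are noisy copies of the old state of $u$, so a test is required. Thus every step without a test, except possibly the first, follows a step with two tests. This gives at least $T-1$ tests.

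**Answers on a larger star.** Our rule keeps at most one leaf known healthy. Call this leaf *dead* if the hub is also known healthy. A dead leaf is surely healthy in the next step, and we do not count tests on it. Let $d\in\{0,1\}$ be the number of dead leaves.

Define the *linked* leaves as follows. There are none if the hub is known infected. They are the uncertain leaves if the hub is known healthy. They are all leaves not known infected if the hub is uncertain. Let $z$ be their number. At the end of each step, assign a type and a potential $\varphi$.

| Type | Condition | $\varphi$ |
|---|---|---|
| I | $z=d=0$ | $0$ |
| II | hub uncertain, no leaf known healthy, $z\ge1$ | $\max\{z+\frac12-\lambda,\ \frac12\}$ |
| III | all other cases | $\max\{z-\lambda,\ \frac12-d\}$ |

Always $\varphi\le\lambda$, and initially $\varphi=0$. In the next step, answer as follows.

- The hub answers "infected" exactly when the type is III and $z-\lambda\ge\frac12-d$.
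- A leaf that was known healthy answers "healthy".
- If no leaf was known healthy, the test that completes the testing of all linked leaves is answered "healthy", provided the hub has not yet been tested in this step.
- Every other leaf answers "infected".

These answers are possible. Inductively, the state in which all uncertain nodes are infected is possible. In that state every node except a dead leaf is infected or has an infected neighbor. For the same reason, every untested node other than a previously dead leaf is uncertain after the step.

**Forced tests.** We claim that at most one node among the hub and the linked leaves goes untested, unless the hub was known healthy and answers "healthy".

Suppose otherwise. In this step take all healing parameters $1/2$. Take infection rates $1/2$ on the edges named below and $0$ elsewhere. The answers of the leaves not named remain possible, and are independent of the nodes named.

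First let the hub and a linked leaf $a$ be untested. Use the edge from the hub to $a$ if the hub was uncertain, and the reverse edge if it was known healthy. The two new states are noisy copies of one uncertain bit, so they are dependent.

Next let the hub be tested and two linked leaves $a,b$ be untested. We may assume that $b$ was uncertain. Use the same edge at $a$ as before, and the edge from $b$ to the hub. The new state of $b$ is a noisy copy of its old state. The new state of $a$ is a noisy copy of the old hub state if the hub was uncertain, and of its own old state otherwise. The hub's answer couples these two old bits through one of the likelihood matrices

$$\begin{pmatrix}1&\frac12\\ \frac12&\frac12\end{pmatrix},\qquad\begin{pmatrix}0&\frac12\\ \frac12&\frac12\end{pmatrix},\qquad\begin{pmatrix}0&\frac12\\ \frac12&\frac34\end{pmatrix}.$$

The first two belong to an uncertain hub, and the third to a healthy hub that answers "infected". All are nonsingular, so $a$ and $b$ are dependent. This proves the claim.

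**Counting the tests.** Let $c$ be the number of tests in a step, and use primes for quantities after it. We show that

$$c+\varphi'-\lambda\ge\varphi. \tag{3}$$

Whenever the new type is III and $z'=k+1-c-d$, the left side of (3) equals

$$\max\{\tfrac12-d,\ \ c-d'+\tfrac12-\lambda\}. \tag{4}$$

*The hub answers "infected".* Then $\varphi=z-\lambda$, $\varphi'=0$ and $c\ge z$, which gives (3).

*The hub answers "healthy".* Then $z'=k+1-c-d$ and $d'\ge d$. If the new type is I, then $c=k+1>2\lambda$ and (3) holds. Otherwise (4) applies. Its first term is at least $\varphi$ when the old type is I or III. For old type II we have $d=0$ and $c-d'\ge z$. Indeed $c\ge z$, and $d'=1$ requires that all linked leaves and then the hub were tested. So (3) holds again.

*The hub is untested.* Then all linked leaves are tested, so $c\ge z$, and $d'=0$. If some leaf is known healthy after the step, (4) applies and gives (3). This always happens when the old type is II or III. In the remaining case, $\varphi=0$ and $z'=k-c$. If $z'\ge1$, the new type is II and $c+\varphi'-\lambda\ge k+\frac12-2\lambda=0$. If $z'=0$, then $c=k>\lambda$.

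Summing (3) gives at least $\lambda(T-1)$ tests, which proves the lower bound.

**Sharpness.** On an edge, always test one endpoint. On a three-node path, act according to the previous step.

- If the hub was known infected, test nothing.
- If the hub was untested, test it and one leaf.
- If the hub tested healthy, test it again. If it is now infected and both leaves were untested in the previous step, also test one leaf.

Each case preserves product form. Either at most one node remains hidden, or the hidden nodes update independently and the likelihood of the hub's result, if any, factorizes over the old leaf states. From one test-free step to the next, the test counts are $(0,2)$, $(0,2,1)$ or $(0,2,1,\dots,1,2)$, the last with at least one entry $1$. Each has average at most $5/4$. If the hub stays healthy forever, the rate is $1$. ∎

## IV. Exact Inference without Conditional Independence

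Independence is used in [1] as a route to exact computation. We now ask for exact computation directly.

**Definition 2 (Exact Scheme).** An *exact scheme of density* $\rho$ for a class of graphs consists of two deterministic algorithms, each polynomial in $n$, $t$ and the bit length of its input.

1. The first is a feedback schedule that reads $G$, $X(0)$ and the history, but not the parameters. It makes at most $\rho nT+n^a$ observations in the first $T$ steps, for a fixed integer $a\ge0$.
2. The second computes every $\hat x_i(t|t)$ exactly, from $G$, $X(0)$, rational parameters and a history of positive probability.

The scheme *predicts* if it also computes every $\hat x_i(t+1|t)$.

**Theorem 5 (Unrestricted Degree).** *The class of all graphs has an exact scheme of density $1/3$, and a predicting scheme of density $1/2$. Unless P = NP, neither constant can be lowered, even for complete graphs.*

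**Theorem 6 (Bounded Degree).** *Let $\Delta=\Delta(n)\ge3$ be computable in time polynomial in $n$, and put*

$$\rho^*=\min\Big\{1,\ \frac{\log\Delta}{\log\log n}\Big\}.$$

*Graphs of in-degree at most $\Delta$ have a predicting scheme of density $O(\rho^*)$. Under the Exponential Time Hypothesis (ETH), undirected graphs of degree at most $\Delta$ have no exact scheme of density $c_0\rho^*$, where $c_0>0$ is an absolute constant.*

We first construct the schemes. We then give a reduction that serves for both lower bounds.

### A. Constructing the Schemes

Observe all nodes at the multiples of $m$, and none otherwise. One step after a full observation the state has a product law. Applying (1) twice therefore gives the exact marginals two steps after it. This proves the positive part of Theorem 5, with $m=3$ for inference and $m=2$ for prediction.

For Theorem 6, take

$$m=\max\Big\{2,\ \Big\lfloor\frac{\log\log n}{\log(\Delta+1)}\Big\rfloor\Big\},$$

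so that $1/m=O(\rho^*)$. The case $m=2$ is done. Otherwise, consider a variable $X_i(t)$ at most $m$ steps after the last full observation. Together with its ancestors since that observation, it comprises at most $\sum_{l<m}(\Delta+1)^l\le\log n$ binary variables. Summing products of transition probabilities over their at most $n$ assignments gives the marginal exactly.

### B. Encoding Vertex Cover in a Hidden Window

Fix $X(0)=\mathbf 1$. The *all-infected history* is the one in which every observation reports infection. Its observed sets can be computed without choosing the parameters. An *$(h,D)$-model* in an undirected graph is a family of $h$ disjoint node sets, each inducing a subgraph of diameter at most $D$, with an edge between every two sets.

**Lemma 1 (Hidden Computation).** *Let $F$ be a graph and put $h=|V(F)|+|E(F)|+1$. Suppose we are given an $(h,D)$-model whose nodes are hidden at times $t+1,\dots,t+3D+3$ along the all-infected history. Then one can construct rational parameters in polynomial time such that this history has probability one through time $t+3D+3$, and one marginal at that time determines the vertex cover number of $F$ in polynomial time.*

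*Proof.* Assign one set of the model to each vertex of $F$ and one to each edge. Call the last set the target. Put

$$B=2^h,\qquad p=\frac1{B+1},\qquad q=B^{-h}.$$

All parameters not mentioned below are zero. Nodes outside the model therefore stay infected and infect no one.

In the step ending at time $t+1$, every node of the model heals, except that one chosen node in each vertex set stays infected with probability $p$. Let $S\subseteq V(F)$ be the random set of vertices whose chosen node stays infected. From then on, put $\beta=1$ on the edges inside each set, and proceed as follows.

1. Wait $D$ steps. Each vertex set is now fully infected if its vertex lies in $S$, and healthy otherwise.
2. For one step, put $\beta=1$ on one edge from each vertex set to each incident edge set. Then wait $D$ steps. An edge set is now infected exactly when $S$ covers its edge.
3. For one step, put $\beta=1-q$ on one edge from each edge set to the target. Then wait $D$ steps.

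Every observation reports infection. Let $e(S)$ be the number of edges covered by $S$. A node of the target is healthy at the end with probability

$$\mathbb E\,q^{e(S)}=(1-p)^{|V(F)|}\sum_{S\subseteq V(F)}B^{-|S|-h\,e(S)} .$$

The sum has fewer than $B$ terms, and $|S|<h$. Its digits in base $B$ therefore count the sets of each size that cover each number of edges. These counts give the vertex cover number. ∎

### C. The Lower Bounds

*Proof of the lower bound in Theorem 5.* Suppose complete graphs have an exact scheme of constant density $\rho<1/3$. Run its schedule on the all-infected history for $n^a$ consecutive windows of three steps. Some window contains at most $3\rho n+1$ observations. At least $(1-3\rho)n-1$ nodes are hidden throughout it.

Given $F$, choose $n=O(h)$ so that this number is at least $h$. Any $h$ of these nodes form an $(h,0)$-model. Lemma 1 then solves Vertex Cover in polynomial time.

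For a predicting scheme with $\rho<1/2$, use windows of two steps. The last marginal in the construction is then the prediction $\hat x_i(t+3|t+2)$, so nothing needs to be hidden at time $t+3$. ∎

For Theorem 6 we use three published results. A *separator* of a $k$-node graph is a node set whose removal leaves components of at most $2k/3$ nodes.

- Under ETH, Vertex Cover cannot be solved in time $2^{o(h)}$, where $h$ counts vertices and edges [13].
- There is a constant $\alpha>0$ and a family of 3-regular graphs, constructible in polynomial time, in which every separator contains at least a fraction $\alpha$ of the nodes. Their sizes come within a constant factor of any target. Explicit expanders have these properties [14].
- Given a $k$-node graph and integers $\ell,h\ge1$, a polynomial-time algorithm finds either an $(h,O(\ell\log k))$-model or a separator of size $O(k/\ell+\ell h^2\log k)$. This is the theorem of Plotkin, Rao and Smith [15].

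*Proof of the lower bound in Theorem 6.* Given $F$ with $h$ large, put $n=2^{\lceil\sqrt h\rceil}$. Take an expander $\Gamma$ as above on $k$ nodes, with $h^3\le k=O(h^3)$. Then $\log k=\Theta(\log\log n)$.

Let $W$ be any set of at most $\alpha k/2$ nodes of $\Gamma$. Apply [15] to $\Gamma-W$, with $\ell$ a sufficiently large absolute constant. A separator returned by the algorithm would have fewer than $\alpha k/2$ nodes. Together with $W$ it would be a separator of $\Gamma$ with fewer than $\alpha k$ nodes, which is impossible. So the algorithm finds an $(h,O(\log k))$-model that avoids $W$.

Put $j=\lfloor\log(\Delta/3+1)\rfloor\ge1$, and let $\Gamma^j$ join the nodes at distance at most $j$ in $\Gamma$. Its degree is at most $3(2^j-1)\le\Delta$. In $\Gamma^j$ the same sets form an $(h,D)$-model, with a bound $D=O(1+(\log k)/j)$ that does not depend on $W$. Hence

$$L=3D+3\le C/\rho^*$$

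for an absolute constant $C$.

Let $G$ consist of $\lfloor n/k\rfloor\ge n/(2k)$ copies of $\Gamma^j$, padded with isolated nodes. Suppose an exact scheme has density $c_0\rho^*$. Run its schedule on the all-infected history for $n^a$ windows of $L$ steps. Some window has at most $c_0Cn+1$ observations. In that window, some copy receives at most $2k(c_0C+1/n)$ of them. For $c_0=\alpha/(8C)$ and large $n$, this is at most $\alpha k/2$.

Let $W$ be the set of nodes of this copy observed in the window. The model avoiding $W$ is hidden throughout the window. Lemma 1 now solves Vertex Cover in time $n^{O(1)}=2^{O(\sqrt h)}$, contradicting ETH. ∎

**Remark 3 (Fixed Observers).** Apply the same argument to a single expander with $k=n$. Unless P = NP, an exact scheme whose observer set never changes needs density at least $\alpha/2$ on 3-regular graphs. Moving the observers lowers this to $O(1/\log\log n)$. •

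**Remark 4 (Extreme Parameters Are Not Needed).** The lower bounds persist when all parameters must lie in a fixed open subinterval of $(0,1)$, by interpolation as in [10]. Join a rational point of this range to the parameters of Lemma 1 by a line. The all-infected history does not change along the line. The required marginal is a rational function of polynomial degree on the line, and its denominator equals one at the parameters of Lemma 1. Polynomially many exact values near the starting point determine this function. •

## V. Examples

The table compares the numbers of observations per step that preserve product form. The averages come from Theorem 2 and the peaks from Theorem 3. The bounds for fixed observers follow because the sets $N[u]$ of hidden nodes must be disjoint.

| Graph | Fixed observers | Moving, average | Moving, peak |
|---|---|---|---|
| Complete graph, $n\ge3$ | $n-1$ | $n/2$ | $n-1$ |
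| Cycle, $n$ even | $\ge 2n/3$ | $n/2$ | $\le n/2+1$ |
| Square torus, even side $\ge4$ | $\ge 4n/5$ | $n/2$ | $\le n/2+\sqrt n$ |
| Hypercube, even dimension $d$ | $\ge nd/(d+1)$ | $n/2$ | $n/2+O(n/\sqrt d)$ |

The last three peaks use two opposite nodes, two opposite columns and the middle layer, respectively. Those graphs have perfect matchings, so sequential testing cannot lower their averages. The simulation in [1] observes 24 of 30 nodes at every step. The alternating schedule gives the same decay guarantee with an average of 15.

## VI. Summary and Future Work

When the observers may move, the worst-case average cost of conditional independence is half the nodes on every strongly connected graph. Exact computation is cheaper. One third of the nodes suffices on all graphs, and a vanishing fraction suffices at bounded degree. The matching lower bounds for computation rest on P ≠ NP and ETH.

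Three limits of these results suggest further work. First, the bounds for adaptive schedules concern worst-case histories, and an epidemic that dies out quickly may need far fewer tests in expectation. Second, Section IV concerns exact values and schedules that do not read the parameters. Between full observations, simulation already gives additive approximations at any positive density, while schedules that read the parameters remain to be understood. Third, for directed graphs that are not strongly connected, we have located the optimal average only within the interval of Remark 1.
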